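# Understanding When Forward-Backward Learning Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the training dynamics of forward-backward (FB) learning, a method for zero-shot reinforcement learning. FB factorizes the successor measures of a family of policies, and those policies are in turn greedy for the factorization. Whether this process converges has been an open problem. We settle it for tabular FB in continuous time, at every embedding dimension $2\le d\le n$, where $n$ is the dimension of the reward space. Our starting point comes from self-predictive learning, where a fast predictor trained with semi-gradients conserves the covariance of the representation. In FB, a sufficiently fast forward map prevents collapse and divergence, even off-policy. Non-collapsed fixed points exist in every MDP and at every rank. When $d=n$, a sufficiently fast forward map gives convergence to the optimal values of all rewards, although no single ratio of learning rates is stable in all problems. When $2\le d<n$, a fast forward map does not suffice: on a suitable MDP, FB follows any prescribed smooth dynamical system on a ball of dimension $n-d$, to any accuracy.

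## 1 Introduction

Zero-shot reinforcement learning (RL) asks an agent to train without rewards and then act well on a reward revealed afterwards. Forward-backward learning (Touati & Ollivier, 2021; Touati et al., 2023) is a leading approach and underlies recent behavioral foundation models (Tirinzoni et al., 2025). It learns a forward map $F_z$ for each task vector $z\in\mathbb R^d$ and a shared backward map $B$, with the aim that

$$M^{\pi_z}\approx F_zB^*,\qquad \pi_z(s)\in\arg\max_a F_z(s,a)^\top z .$$

Here $M^\pi$ is the successor measure of $\pi$. An exact solution encodes an optimal policy for every reward.

Training is circular, however. The factors define the policies, and the policies define the matrices to be factorized. The updates are also bootstrapped and off-policy. Does this process have a fixed point when an exact factorization is impossible? Does it stay bounded, and does it converge? Zheng et al. (2026) show that the associated Bellman operator is not a $\gamma$-contraction, and they state convergence as an open problem.

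We answer these questions with an idea that Tang et al. (2023) developed for self-predictive learning. If a predictor is optimal, then the semi-gradient update of the representation is orthogonal to that representation. Its covariance is conserved, and learning becomes a flow on subspaces. In FB, the forward map takes the role of the predictor. This leads to three contributions.

**Non-collapse and existence of fixed points.** An explicit, finite separation of learning rates keeps FB bounded and nearly orthonormal for all time. A topological argument on the space of subspaces then produces a fixed point at every rank (Section 3).

**Convergence at full rank.** With a sufficiently fast forward map, FB converges from every orthonormal initialization to the optimal values of all rewards. The required separation must depend on the data (Section 4).

**Arbitrary dynamics at low rank.** For $2\le d<n$, greedy policies can make the learned subspace follow an arbitrary vector field. One MDP works for all learning-rate ratios up to any given bound. In particular, FB need not converge (Section 5).

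## 2 Background

Consider a finite reward-free Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$ and discount $\gamma\in(0,1)$. Put $\mathcal X=\mathcal S\times\mathcal A$ and $c=1-\gamma$. The transition matrix is $P\in\mathbb R^{\mathcal X\times\mathcal S}$. A policy acts on functions by $(\pi q)(s)=\sum_a\pi(a|s)q(s,a)$, and we write $L^\pi=I-\gamma P\pi$.

Rewards are functions on a set $\mathcal Y$ of size $n$, linked to $\mathcal X$ by a stochastic matrix $C$. Two versions are in use:

- The *state-action version* has $\mathcal Y=\mathcal X$ and $C=I$ (Touati & Ollivier, 2021; Zheng et al., 2026).
- The *next-state version* has $\mathcal Y=\mathcal S$ and $C=P$ (Touati et al., 2023).

Our results cover both unless stated otherwise. The successor measure is $M^\pi=(L^\pi)^{-1}C$. A reward $r$ has action values $M^\pi r$ and optimal action values $Q^\star_r$. We call a policy optimal for $r$ if it uses only actions that maximize $Q^\star_r$.

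**Assumption 1 (Coverage).** The data distribution $\mu$ on $\mathcal X$ and its image $\rho=\mu C$ on $\mathcal Y$ have full support.

A star denotes the adjoint with respect to $L^2(\mu)$, $L^2(\rho)$ and Euclidean $\mathbb R^d$. In particular, $C^*\mathbf 1=\mathbf 1$. We write $|\cdot|$ for the norms of these spaces, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The largest Euclidean norm of a row is $\|\cdot\|_\infty$.

### 2.1 Forward-backward learning

Let $1\le d\le n$, and let $z$ be uniform on the unit sphere of $\mathbb R^d$. The parameters are $F_z\in\mathbb R^{\mathcal X\times d}$ and $B\in\mathbb R^{\mathcal Y\times d}$. Define

$$\Sigma=B^*B,\qquad \Delta=\Sigma-I,\qquad E_z=C-L^{\pi_z}F_zB^* .$$

The matrix $E_z$ is the temporal-difference (TD) error. Semi-gradient descent on the FB loss gives the following system, derived in Appendix A:

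$$\dot F_z=E_zB,\qquad \dot B=\eta\big(\mathbb E_z[E_z^*F_z]-\lambda B\Delta\big).\tag{1}$$

Here $\eta>0$ is the ratio of the two learning rates, and $\lambda>0$ weights the usual orthonormality penalty. A *trajectory* solves (1) in integral form, with policies $\pi_{z,t}$ measurable in $(z,t)$.

**Assumption 2 (Initialization).** We have $B_0^*B_0=I$, and $F_{z,0}$ is bounded and measurable in $z$.

Both assumptions are in force throughout.

The policy $\pi_z$ is *$\kappa$-greedy* if, in each state, it puts probability at least $1-\kappa$ on actions whose value $F_zz$ is within $\kappa$ of the best. Greedy policies have $\kappa=0$, and our results apply to every greedy trajectory, however ties are broken. For $0<\kappa<1$, softmax policies with temperature at most $\kappa/\log(|\mathcal A|/\kappa)$ are $\kappa$-greedy. With softmax policies, (1) is locally Lipschitz and has a unique solution.

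## 3 Understanding the dynamics of forward-backward learning

### 3.1 Non-collapse property of forward-backward learning

Suppose first that the forward map is always at equilibrium, so that $E_zB=0$. Then $B^*E_z^*F_z=0$, and the TD term leaves $\Sigma$ unchanged. This is the mechanism of Tang et al. (2023).

At finite speed, the same cancellation gives an exact identity. With $\Gamma=\mathbb E_z[F_z^*F_z]$,

$$\frac{d}{dt}(\Delta-\eta\Gamma)=-2\eta\lambda(\Delta+\Delta^2).\tag{2}$$

Neither the transitions nor the policies appear in (2). It therefore controls the representation however the policies change.

**Theorem 1.** *Let*

$$\chi=\max_x\sum_y \frac{C(x,y)^2}{\rho(y)},\qquad R=\max\Big\{\sup_z\|F_{z,0}\|_\infty,\ \frac{3\sqrt\chi}{c}\Big\}.$$

*If $\eta\le c/(8R^2)$, then every trajectory, with arbitrary policies, satisfies*

$$\sup_z\|F_{z,t}\|_\infty\le R,\qquad \|\Delta_t\|\le 2\eta R^2\le\tfrac14\qquad\text{for all }t\ge0 .$$

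Each bound supports the other. A nearly orthonormal $B$ makes the forward update a contraction, and a bounded forward map keeps $B$ nearly orthonormal through (2). All proofs are in Appendix B.

### 3.2 Forward-backward learning as a flow on subspaces

A *fixed point* consists of $(F,B)$ and greedy policies for which the right-hand sides of (1) vanish, for almost every $z$. It is *non-collapsed* if $B$ has rank $d$.

When $\Sigma=I$ and the forward map is at equilibrium, (1) becomes

$$\dot B=\eta(I-BB^*)HB,\qquad H=C^*\,\mathbb E_z[M^{\pi_z}].\tag{3}$$

This has the form of Oja's subspace flow (Oja, 1992), except that $H$ depends on $B$ through the policies.

**Lemma 2.** *A triple $(F,B,\pi)$ is a non-collapsed fixed point if and only if all of the following hold:*

1. *$B^*B=I$.*
2. *For almost every $z$, the policy $\pi_z$ is optimal for the reward $Bz$, and $F_z=M^{\pi_z}B$.*
3. *The span of $B$ is invariant under $H$.*

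A general real matrix need not have an invariant subspace of a given dimension, and here the matrix changes with the subspace. Nevertheless, these conditions can always be met.

**Theorem 3.** *For every MDP and every $1\le d\le n$, FB has a non-collapsed fixed point with deterministic greedy policies.*

**Remarks on the fixed points.** For even $d$, the space of $d$-dimensional subspaces has nonzero Euler characteristic, so every continuous vector field on it vanishes somewhere. For odd $d$, we use the fact that $\mathbf 1$ is an eigenvector of $H$ for all policies. Restricting to subspaces that contain $\mathbf 1$ restores the required parity.

## 4 Convergence at full rank

When $d=n$, the right-hand side of (3) is zero. At finite speed, however, a feedback loop remains. Moving $B$ changes the rewards $Bz$. Some policies then switch, their TD errors jump, and these errors move $B$ again.

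The fraction of tasks that switch is at most proportional to the movement of $B$. Together with (2), this shows that the loop has gain $O(\eta)$.

**Theorem 4.** *Let $d=n$. There is $\eta_0>0$, depending only on the MDP, $\mu$, $\lambda$ and $R$, with the following property. Let $\eta\le\eta_0$, and consider any trajectory whose policies at time $t$ are $\kappa_t$-greedy, where $\int_0^\infty\kappa_t\,dt<\infty$. Then $B_t\to B_\infty$, and $F_{z,t}$ converges for almost every $z$. With optimal policies, the limit is a non-collapsed fixed point. Moreover,*

$$\sup_z\big\|F_{z,t}z-Q^\star_{B_\infty z}\big\|_\infty\to0 .$$

Since $B_\infty$ is invertible, every nonzero reward is a positive multiple of some $B_\infty z$. Thus FB learns the optimal values of all rewards from off-policy data.

The separation of learning rates cannot be chosen independently of the data.

**Proposition 5.** *Fix any $\gamma$, $\eta$ and $\lambda$. Take the deterministic cycle on three states with one action, and let $d=3$ and $\mu\propto(1,h,h^2)$. For all sufficiently small $h$, the linearization of (1) at every non-collapsed fixed point has an eigenvalue with positive real part.*

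All these fixed points factorize the successor measure exactly, so their instability is not caused by approximation error.

## 5 Low-rank forward-backward learning as a universal dynamical system

Now let $2\le d<n$, which is the regime used in practice. Split $n$ states into $d-2$ absorbing states and a main block of $n-d+2$ states. Let $U$ be the space of functions that are constant on the main block, with orthogonal projector $\Pi_U$ for the uniform distribution. Then $\dim U=d-1$, and the unit sphere $\mathbb S$ of $U^\perp$ has dimension $n-d$.

For a $d$-dimensional subspace $V$ with projector $\Pi$, put

$$\alpha(V)=\min_{u\in U,\ |u|=1}|\Pi u|^2 .$$

If $\alpha(V)>0$, as holds for almost every $V$, then $V\cap U^\perp$ is a line. We write $\pm b(V)$ for its unit vectors.

In the MDPs below, FB first learns $U$. Its one remaining feature then moves on $\mathbb S$ as we prescribe.

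**Theorem 6.** *Consider the next-state version. Fix $2\le d<n$, $\gamma$, $\lambda$, a bound $\bar\eta>0$ and $\varepsilon\in(0,1)$. Let $g$ be any $C^2$ tangent vector field on $\mathbb S$ with $g(-b)=-g(b)$.*

*There are an MDP on these $n$ states, with uniform $\mu$ and $\rho$, and a number $\kappa>0$, such that for every $\eta\in(0,\bar\eta]$ the following holds with some $\sigma,t_0>0$. Take any $\kappa$-greedy trajectory with $\sup_z\|F_{z,0}\|_\infty\le\kappa$ and $\alpha(V_0)\ge\varepsilon$, where $V_0=\operatorname{span}B_0$. Then there is a Lipschitz curve $b_t\in\mathbb S$ such that $|b_{t_0}-b(V_0)|\le\varepsilon$ and*

$$\|B_tB_t^*-\Pi_U-b_tb_t^*\|\le\varepsilon,\qquad \big|\sigma^{-1}\dot b_t-g(b_t)\big|\le\varepsilon$$

*for almost every $t\ge t_0$.*

**Remarks on the construction.** Tasks $z$ and $-z$ maximize and minimize the same reward. Their average effect on the representation is the odd part of the support function of the available transitions. Up to scale, any smooth odd function on a sphere arises in this way. The number of actions that we use grows as $\varepsilon$ decreases.

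**Remarks on the possible dynamics.** Oddness only reflects that $b$ and $-b$ span the same line. A smooth field on a closed ball in $\mathbb R^{n-d}$ can be placed inside a hemisphere and extended oddly. By Grönwall's inequality, FB then reproduces its orbits in the ball over any prescribed horizon, to any prescribed accuracy. For example, five states and $d=2$ suffice for the Lorenz system.

Because the estimates hold for all later times, they also exclude convergence.

**Corollary 7.** *Consider either version. Fix $2\le d<n$, $\gamma$, $\lambda$, $\bar\eta$ and $p<1$. There are an MDP with $|\mathcal Y|=n$ and uniform data, and a number $\kappa>0$, with the following property. Let $F_{z,0}=0$ and draw $B_0$ uniformly among orthonormal frames. With probability at least $p$, for every $\eta\in(0,\bar\eta]$ and every $\kappa$-greedy trajectory, $B_tB_t^*$ has no limit.*

The matrix $BB^*$ sends a test reward to the reward that the agent actually optimizes. The failure is therefore more than a rotation of latent coordinates.

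Together, Theorem 4 and Corollary 7 give a sharp answer. **For $2\le d\le n$, a sufficiently fast forward map makes FB converge on every MDP if and only if $d=n$.**

## 6 Prior work

**Theory of forward-backward representations.** Touati & Ollivier (2021) prove that an exact factorization gives optimal policies, and they bound the effect of errors. Blier et al. (2021) describe the fixed points for a single given policy. Lemma 2 is the counterpart of that description with greedy policies. Zheng et al. (2026) show that exact representations require $d\ge n$, pose the convergence problem, and suggest Lefschetz and Lyapunov arguments as possible tools. Theorem 3 uses a topological argument of the first kind. They also propose one-step FB, which freezes the policy. Proposition 5 and the state-action case of Corollary 7 use a single action, so they apply to that algorithm too.

**Conserved covariances.** The mechanism of Section 3.1 and the reduction to subspaces come from Tang et al. (2023). Bagatella et al. (2025) extend the conservation law to a latent-predictive method for zero-shot RL, with exactly optimal predictors. Identity (2) also belongs to the family of balance laws for factorized models (Du et al., 2018; Tian et al., 2021). We use it to obtain bounds at finite speed while the policies change.

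**Non-convergent learning dynamics.** Le Lan et al. (2023) study a related single-policy TD rule in which the factor corresponding to $B$ is solved exactly. They point out that its rank-two representation rotates on a three-state cycle. Our single-action example in Corollary 7 rests on the same obstruction, a complex pair of eigenvalues. We prove non-convergence at finite learning rates, with the penalty, and at every intermediate rank. The nonlinear dynamics of Theorem 6 come from greedy control, which is absent from their model. Andrade et al. (2021) prove a universality theorem of a similar kind for replicator dynamics in games, by a different construction.

**Two-time-scale analysis.** The standard theory (Borkar, 1997) assumes that the fast equilibrium is Lipschitz in the slow variable. Here $M^{\pi_z}B$ jumps when a policy switches, and the ratio $\eta$ stays fixed. Theorem 4 therefore needs a direct argument.

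## 7 Conclusion

Viewing the forward map as a fast predictor explains why FB avoids collapse, why it always has fixed points, and why it converges at full rank. At lower rank, the same view shows that the learned subspace can move in an essentially arbitrary way. Any low-rank convergence theorem must therefore restrict the environment or change the algorithm.

Our analysis concerns tabular parameters, expected updates and continuous time. It does not cover sampling noise, lagged target networks or neural parameterizations. We have also not classified convergence for $d=1<n$ or for $d>n$.

# Appendices

## A Derivation of the ODE system

Draw $x\sim\mu$, $x'\sim(P\pi_z)(x,\cdot)$ and $y\sim C(x,\cdot)$. Independently draw $y^+\sim\rho$. With $\operatorname{sg}$ denoting stop-gradient, the FB loss is

$$\mathbb E\Big[\tfrac12\big(F_z(x)^\top B(y^+)-\gamma\operatorname{sg}(F_z(x')^\top B(y^+))\big)^2-F_z(x)^\top B(y)\Big]+\tfrac\lambda4\|\Delta\|_{\rm HS}^2 .$$

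We take gradients in the $L^2$ spaces of the sampling distributions. For uniform data these are ordinary gradients up to constant factors. The semi-gradient in $F_z$ is

$$L^{\pi_z}F_z\Sigma-CB=-E_zB,$$

and the semi-gradient in $B$ is

$$\mathbb E_z\big[B(L^{\pi_z}F_z)^*F_z-C^*F_z\big]+\lambda B\Delta=-\mathbb E_z[E_z^*F_z]+\lambda B\Delta .$$

This gives (1). Multiplying its second equation by $B^*$ gives $B^*\dot B=\eta\,\mathbb E_z[\dot F_z^*F_z]-\eta\lambda\Sigma\Delta$. Adding the adjoint proves (2).

We will often use the following comparison estimate. Suppose that $\dot X=-X+Y$ and $\|Y_t\|_\infty\le(1-\beta)\|X_t\|_\infty+u_t$, with $0<\beta\le1$. Variation of constants and Grönwall's inequality give

$$\|X_t\|_\infty\le e^{-\beta t}\|X_0\|_\infty+\int_0^te^{-\beta(t-\tau)}u_\tau\,d\tau.\tag{4}$$

Note that multiplication by a stochastic matrix does not increase $\|\cdot\|_\infty$. Differential inequalities below hold for almost every time.

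## B Proofs of the theoretical results

### B.1 Proof of Theorem 1

Put $\delta=2\eta R^2\le c/4$, and work on the maximal initial interval on which $\|\Delta\|\le\delta$. There we have

$$\dot F_z=-F_z+\gamma P\pi_zF_z+CB-L^{\pi_z}F_z\Delta .\tag{5}$$

By Cauchy–Schwarz, $\|CB\|_\infty\le\sqrt\chi\,\|B\|\le\frac32\sqrt\chi$. Also,

$$\|L^{\pi_z}F_z\Delta\|_\infty\le2\delta\|F_z\|_\infty\le\tfrac c2\|F_z\|_\infty .$$

Estimate (4) with $\beta=c/2$ gives $\|F_z\|_\infty\le R$. Hence $0\preceq\Gamma\preceq R^2I$.

Let $N=\eta\Gamma-\Delta$. By (2),

$$\dot N=2\eta\lambda(\eta\Gamma+\Delta^2-N).$$

So $N_t$ is a weighted average of $N_0=\eta\Gamma_0$ and of past values of $\eta\Gamma+\Delta^2$. It follows that $0\preceq N\preceq(\eta R^2+\delta^2)I$, and therefore

$$\|\Delta\|=\|\eta\Gamma-N\|\le\eta R^2+\delta^2\le\tfrac34\delta .$$

By continuity, the interval is all of $[0,\infty)$. ∎

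### B.2 Proof of Lemma 2

At a fixed point, $E_zB=0$. Multiplying $\dot B=0$ by $B^*$ then gives $\Sigma\Delta=0$. If $B$ has rank $d$, this forces $\Sigma=I$.

Now assume $\Sigma=I$. The equation $E_zB=0$ is equivalent to $F_z=M^{\pi_z}B$. In that case $F_zz$ is the action value of $\pi_z$ for the reward $Bz$. A policy is greedy for its own action value exactly when it is optimal.

Finally, these identities give $E_z=C(I-BB^*)$, which yields (3). Its right-hand side vanishes exactly when the span of $B$ is invariant under $H$. ∎

### B.3 Proof of Theorem 3

Every policy satisfies $C^*M^\pi\mathbf 1=\mathbf 1/c$. For $d=1$, take $B=\mathbf 1$ and apply Lemma 2. Assume from now on that $d\ge2$.

We use two classical facts.

- On a compact manifold without boundary and with nonzero Euler characteristic, every continuous tangent vector field has a zero (Poincaré–Hopf; Milnor, 1965).
- For even $k\le m$, the Grassmannian $\mathrm{Gr}_k(\mathbb R^m)$ has Euler characteristic $\binom{\lfloor m/2\rfloor}{k/2}>0$. This is the signed count of its Schubert cells (for the cells, see Milnor & Stasheff, 1974, §6).

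**Smoothing.** List the deterministic policies as $\pi^j$, and define

$$\operatorname{gap}_j(r)=\big\|\max_aQ_r^\star-\pi^jQ_r^\star\big\|_\infty .$$

These functions are continuous, and at each $r$ at least one vanishes. For each integer $\ell\ge1$, let $w^\ell_j(r)$ be proportional to $(1/\ell-\operatorname{gap}_j(r))_+$ and normalized to sum to one. For a subspace $V$ with orthonormal frame $B$, set

$$H_\ell(V)=C^*\sum_j\mathbb E_z[w^\ell_j(Bz)]\,M^{\pi^j}.$$

Because $z$ is rotation invariant, this does not depend on the frame. It is continuous in $V$ and satisfies $H_\ell(V)\mathbf 1=\mathbf 1/c$.

**Finding a zero.** The tangent space of the Grassmannian at $V$ is $\operatorname{Hom}(V,V^\perp)$. Thus $V\mapsto(I-\Pi_V)H_\ell(V)|_V$ is a continuous vector field, where $\Pi_V$ projects onto $V$. If $d$ is even, it has a zero.

If $d$ is odd, restrict to $\{V:\mathbf 1\in V\}\cong\mathrm{Gr}_{d-1}(\mathbb R^{n-1})$. The tangent vectors of this submanifold are the maps that annihilate $\mathbf 1$. Our field has this property, so it again has a zero.

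In either case, some subspace $V_\ell$, with frame $B_\ell$, is invariant under $H_\ell(V_\ell)$.

**Passing to the limit.** Along a subsequence, $B_\ell\to B$, and each function $z\mapsto w^\ell_j(B_\ell z)$ converges weakly in $L^2$ to some $w_j$. The limits are nonnegative and sum to one. We have

$$\mathbb E_z\big[w_j^\ell(B_\ell z)\operatorname{gap}_j(B_\ell z)\big]\le1/\ell,$$

and the gaps converge uniformly in $z$. Hence $w_j=0$ almost everywhere on the set where $\pi^j$ is not optimal for $Bz$. By continuity, the span of $B$ is invariant under $C^*\sum_j\mathbb E_z[w_j]M^{\pi^j}$.

Partition the sphere into finitely many cells according to which $\pi^j$ are optimal for $Bz$. The uniform measure has no atoms. We can therefore split each cell into pieces, one for each policy optimal there, with measures $\int_{\rm cell}w_j$. Play $\pi^j$ on its piece and set $F_z=M^{\pi_z}B$. All conditions of Lemma 2 hold. ∎

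### B.4 Proof of Theorem 4

Take $\eta$ small enough for Theorem 1. In this proof, the constants in $\lesssim$ and $O(\cdot)$ depend only on the MDP, $\mu$, $\lambda$ and $R$. Put

$$u_t=\|\dot B_t\|+\|\Delta_t\|+\kappa_t,\qquad(\mathcal Iu)_t=\int_0^te^{-c(t-\tau)}u_\tau\,d\tau .$$

The operator $\mathcal I$ has norm at most $1/c$ on $L^1[0,T]$ for every $T$. We will show that $u$ is integrable.

**Step 1: the values track the optimal values.** Let $q=F_zz$ and $X=q-Q^\star_{B_tz}$. Approximate greediness gives $\pi_zq=\max_aq+O(\kappa_t)$. The map $r\mapsto Q_r^\star$ is Lipschitz. So (5) and the Bellman equation give

$$\dot X=-X+\gamma P\big(\max_aq-\max_aQ^\star_{B_tz}\big)+O(u_t).$$

By (4),

$$w_t:=\sup_z\|F_{z,t}z-Q^\star_{B_tz}\|_\infty\lesssim e^{-ct}+(\mathcal Iu)_t.\tag{6}$$

**Step 2: few tasks are close to a switch.** Consider the finitely many vectors that occur as rows of $M^\pi$ for deterministic $\pi$. Let $\mathcal Z$ be the union of the hyperplanes $\{r:(m-m')r=0\}$ over distinct such vectors $m,m'$.

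For $r\notin\mathcal Z$, all optimal deterministic policies have the same successor measure $M(r)$. Indeed, each of its rows is the unique maximizer of $mr$ among the candidates $m$ for that row. Three properties follow.

- The matrix $M(r)$ is constant on each component of the complement of $\mathcal Z$.
- We have $L^\pi M(r)=C$ for every optimal $\pi$. Such a policy is a convex combination of optimal deterministic policies, and $L^\pi$ is affine in $\pi$.
- A suboptimal action loses at least a fixed multiple of $\operatorname{dist}(r,\mathcal Z)$ in $Q^\star_r$. Its loss equals $(m-m')r$ for two distinct rows.

Since $d=n$, Theorem 1 bounds $\|B_t^{-1}\|$. A slab of width $\xi$ around a hyperplane through the origin has spherical measure $O(\xi)$. Hence

$$\Pr_z\big(\operatorname{dist}(B_tz,\mathcal Z)\le\xi\big)\lesssim\xi.\tag{7}$$

Fix $t$ and write $M_z=M(B_tz)$. For $\tau\le t$, the function $F_{z,\tau}z$ is within $O(w_\tau+\|B_t-B_\tau\|)$ of $Q^\star_{B_tz}$. So $\pi_{z,\tau}$ puts mass at least $1-\kappa_\tau$ on actions optimal for $B_tz$, unless

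$$\operatorname{dist}(B_tz,\mathcal Z)\lesssim w_\tau+\kappa_\tau+\|B_t-B_\tau\|.$$

By (7),

$$\mathbb E_z\|C-L^{\pi_{z,\tau}}M_z\|\lesssim w_\tau+\kappa_\tau+\|B_t-B_\tau\|.\tag{8}$$

**Step 3: the forward map tracks on average.** Keep $t$ fixed and put $D_\tau=F_{z,\tau}-M_zB_\tau$. Equation (5) gives

$$\dot D_\tau=-L^{\pi_{z,\tau}}D_\tau+(C-L^{\pi_{z,\tau}}M_z)B_\tau+O(u_\tau).$$

By Fubini's theorem,

$$\int_0^te^{-c(t-\tau)}\|B_t-B_\tau\|\,d\tau\le c^{-1}(\mathcal Iu)_t .$$

Applying (4), averaging over $z$ and using (8), we obtain

$$\delta_t:=\mathbb E_z\|F_{z,t}-M(B_tz)B_t\|\lesssim e^{-ct}+(\mathcal I(w+u))_t.\tag{9}$$

Equations (5) and (8) at $\tau=t$ also give $v_t:=\mathbb E_z\|\dot F_{z,t}\|\lesssim\delta_t+w_t+u_t$. Thus, for every $T$,

$$\int_0^T(w+\delta+v)\lesssim1+\int_0^Tu.\tag{10}$$

**Step 4: closing the loop.** Since $E_z=\dot F_zB^{-1}$, equation (1) gives

$$\|\dot B\|\lesssim\eta(v+\|\Delta\|).\tag{11}$$

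To bound $\Delta$, define

$$\Gamma^\circ(B)=\mathbb E_z\big[B^*M(Bz)^*M(Bz)B\big].$$

This function is Lipschitz on $\{\|\Delta\|\le1/4\}$. Indeed, $M(Bz)\ne M(B'z)$ requires $\operatorname{dist}(Bz,\mathcal Z)\le\|B-B'\|$, and (7) applies.

Put $\Xi=\Gamma-\Gamma^\circ(B)$, so that $\|\Xi\|\lesssim\delta$. Put also $W=\Delta-\eta\Xi$. The identity (2) becomes

$$\dot W=-2\eta\lambda\big(W+\eta\Xi+\Delta^2\big)+\eta\tfrac d{dt}\Gamma^\circ(B_t),\qquad W_0=-\eta\Xi_0 .$$

Solving this linear equation and integrating gives

$$\int_0^T\|W\|\le\frac{\|\Xi_0\|}{2\lambda}+\int_0^T\Big(\eta\|\Xi\|+\|\Delta\|^2+\frac1{2\lambda}\big\|\tfrac d{dt}\Gamma^\circ(B_t)\big\|\Big).$$

Since $\|\Delta\|\le\|W\|+\eta\|\Xi\|$ and $\|\Delta\|^2\le\|\Delta\|/4$, it follows that

$$\int_0^T\|\Delta\|\lesssim1+\eta\int_0^T\delta+\int_0^T\|\dot B\|.$$

Combining this with (10) and (11) yields

$$\int_0^Tu\lesssim1+\int_0^\infty\kappa_t\,dt+\eta\int_0^Tu .$$

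For small $\eta$, the last term can be absorbed into the left side. Hence $u$ is integrable, and by (10) so is $v$.

**Step 5: the limit.** Integrability of $\|\dot B\|$ gives $B_t\to B_\infty$. Integrability of $\|\Delta\|$ then gives $B_\infty^*B_\infty=I$. Integrability of $v$ gives convergence of $F_{z,t}$ for almost every $z$.

The operator $\mathcal I$ maps integrable functions to functions that tend to zero. So (6) and (9) give $w_t\to0$ and $\delta_t\to0$. This proves the convergence of the values and identifies the forward limit as $M(B_\infty z)B_\infty$. The span of $B_\infty$ is the whole space, so Lemma 2 applies. ∎

### B.5 Proof of Proposition 5

In the next-state version, $C$ is an isometry from $L^2(\rho)$ onto $L^2(\mu)$. Replacing $B$ by $CB$ reduces the system to the case $C=I$.

Write $L=I-\gamma P$ and

$$M=L^{-1}=\frac{I+\gamma P+\gamma^2P^2}{1-\gamma^3}.$$

At a non-collapsed fixed point, $BB^*=I$ and $F_z=MB$. Consider perturbations that do not depend on $z$, and use the variables $E=I-LFB^*$ and $D=BB^*-I$. To first order,

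$$\dot E=-SE+\eta\lambda D,\qquad\dot D=\eta(M^*E+E^*M)-2\eta\lambda D,\qquad S=L+\eta M^* .$$

Call this linear operator $\mathcal J$. Every pair $(E,D)$ with $D$ self-adjoint arises from a perturbation of $(F,B)$. So each eigenvalue of $\mathcal J$ is an eigenvalue of the full linearization.

On self-adjoint $3\times3$ matrices, the map $D\mapsto XD+DX^*$ has trace $4\operatorname{tr}X$. Expanding powers of the block operator $\mathcal J$ therefore gives, as $h\to0$,

$$\operatorname{tr}\mathcal J=O(1),\qquad\operatorname{tr}\mathcal J^2=3\operatorname{tr}S^2+O(1),$$

$$\operatorname{tr}\mathcal J^3=-3\operatorname{tr}S^3-12\eta^2\lambda\operatorname{tr}(M^*S)+O(1).$$

For the cycle $s\mapsto s+1$, the operators $I,P,P^2$ are orthogonal in the Hilbert–Schmidt inner product of $L^2(\mu)$. Moreover,

$$\|P\|_{\rm HS}^2=2h^{-1}+h^2,\qquad\|P^2\|_{\rm HS}^2=h^{-2}+2h .$$

Since $L$ has no $P^2$ term, the traces $\operatorname{tr}S^2$, $\operatorname{tr}(M^*S)$ and $\operatorname{tr}(LM^{*2})$ are $O(h^{-1})$. On the other hand,

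$$\operatorname{tr}S^3=3\eta\operatorname{tr}(L^2M^*)+O(h^{-1})=\frac{3\eta\gamma^4}{1-\gamma^3}h^{-2}+O(h^{-1}).$$

Thus $|\operatorname{tr}\mathcal J^3|$ has order $h^{-2}$.

Suppose that all eigenvalues $x_j+iy_j$ of $\mathcal J$ had $x_j\le0$. The first trace would give $x_j=O(1)$, and the second would give $\sum_jy_j^2=O(h^{-1})$. Then

$$\operatorname{tr}\mathcal J^3=\sum_j(x_j^3-3x_jy_j^2)=O(h^{-1}),$$

which is a contradiction for small $h$. ∎

### B.6 Proof of Theorem 6

**Step 1: the MDP.** Extend $g$ to $U^\perp$ by positive homogeneity of degree one. For a state $s$ in the main block, set

$$\varphi_s(v)=\ell|v|+g(v)(s).$$

The Hessian of the second term annihilates $v$ and has norm $O(1/|v|)$. The Hessian of the first equals $\ell/|v|$ on $v^\perp$. For large $\ell$, the function $\varphi_s$ is therefore convex and positive away from zero. It is the support function of a convex body in $U^\perp$ with zero in its interior.

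Choose points $k_{s,a}$ that form a finite $\varepsilon/4$-net of this body. By adding many copies of one small vector, arrange that $\sum_ak_{s,a}=0$. Pad with zeros so that all states have the same action set. In absorbing states, put $k_{s,a}=0$.

Define $(Kv)(s,a)=\langle k_{s,a},v\rangle$. Then $K$ annihilates $U$. Since $g$ is odd, every $b\in\mathbb S$ satisfies

$$\Big\|\tfrac12\big(\max_aKb+\min_aKb\big)-g(b)\Big\|_\infty\le\varepsilon/4.\tag{12}$$

Let $k=1+\max_{s,a}|k_{s,a}|$, and let $(Jv)(s,a)=v(s)$. The transition matrix is

$$P=J(I+hG)+hK,\qquad G=\Lambda(\Pi_U-I).$$

It is stochastic when $\Lambda\ge\max_{s,a}\|k_{s,a}\|_\infty$ and $h\Lambda\le1$. With uniform $\mu$, we have $J^*J=I$ and $J^*K=0$, and $\rho$ is uniform.

We will choose a small $\zeta$, a large $\Lambda$, a small $\eta_1$ and a small $h$, in that order. Set $\kappa=h^2$ and $\theta=\eta/c$. Constants in $O(\cdot)$ are independent of $h$, of time, of the trajectory and of $\eta\in(0,\bar\eta]$. A bar denotes the average over $z$, and $\Pi_B$ projects onto the span of $B$.

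**Step 2: the fast variables.** Write $F_z=Jf_z+hA_z$ with $J^*A_z=0$, and put $Z_z=B+\gamma(f_z+h\pi_zA_z)\Sigma$. System (1) is exactly

$$\begin{aligned}\dot f_z&=(I+hG)Z_z-f_z\Sigma,\qquad\dot A_z=KZ_z-A_z\Sigma,\\ \dot B&=\eta\Big((I+hG)\bar f+h^2K^*\bar A-B\,\mathbb E_z[(L^{\pi_z}F_z)^*F_z]-\lambda B\Delta\Big).\end{aligned}\tag{13}$$

On bounded sets, $L^{\pi_z}F_z=cJf_z+O(h)$. Thus (13) is an $O(h)$ perturbation of a system that contains no policies.

Define the three *defects*

$$D_z=B-cf_z\Sigma,\qquad\Delta,\qquad\tilde A_z=A_z-KB/c,$$

and put $m=\sup_z\|D_z\|_{\rm HS}$ and $\delta=\|\Delta\|_{\rm HS}$. Substitute $cf_z=(B-D_z)\Sigma^{-1}$ in (13). As long as the variables and $\Sigma^{-1}$ are bounded, this gives

$$\begin{aligned}\dot B&=\theta\,\mathbb E_z\big[B\Sigma^{-1}D_z^*(B-D_z)-(I-\Pi_B)D_z\big]\Sigma^{-1}-\eta\lambda B\Delta+O(\eta h),\\ \dot D_z&=-cD_z\Sigma+\dot B-cf_z\dot\Sigma+O(h),\\ \dot{\tilde A}_z&=-\tilde A_z\Sigma+O(m+\delta+h).\end{aligned}\tag{14}$$

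In particular, $\dot B=O(\eta(m+\delta+h))$.

*Claim.* Given $\varepsilon_1>0$, the following holds for all sufficiently small $h$. For each $\eta\in(0,\bar\eta]$ there is a time $t_1$, independent of the trajectory, such that $\|B_{t_1}-B_0\|\le\varepsilon_1$ and all defects are $O(h)$ for $t\ge t_1$.

*The case $\eta\le\eta_1$.* Since $\chi\le n$, Theorem 1 applies if $\eta_1$ is small. It bounds $F$, $B$ and $\Sigma^{-1}$. The linear equation for $A_z$ then bounds $A_z$. After decreasing $\eta_1$, (14) gives a constant $C_1$ with

$$\dot m\le-\tfrac c2m+C_1(\eta\delta+h),\qquad\dot\delta\le\eta\big(-\lambda\delta+C_1(m+h)\big).$$

Let $\Psi=\delta+4C_1\eta m/c$. For small $\eta_1$ we have $\Psi\le m+\delta$. For some $c_1>0$,

$$\dot\Psi\le-c_1\eta(m+\delta)+O(\eta h),\qquad\Psi_0=O(\eta).$$

Hence $\delta=O(h)$ after a time $O(\eta^{-1}\log(1/h))$. The same then holds for $m$ and $\tilde A_z$, which defines $t_1$. Integrating the last inequality gives

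$$\|B_{t_1}-B_0\|=O\big(\eta_1+h\log(1/h)\big).$$

Choosing $\eta_1$ and then $h$ small proves the claim in this case.

*The case $\eta\in[\eta_1,\bar\eta]$.* Let $\nu$ be the size of the largest defect. Up to errors $O(\nu^2+h)$, (14) gives

$$\dot D_z=-cD_z-\theta\bar D+\eta\lambda B\Delta,\qquad\dot\Delta=\theta(B^*\bar D+\bar D^*B)-2\eta\lambda\Delta .$$

So $D_z-\bar D$ decays at rate $c$, up to the same errors. For $W=\theta\|\bar D\|_{\rm HS}^2+\frac{\eta\lambda}2\delta^2$, we find

$$\dot W=-2c\theta\|\bar D\|_{\rm HS}^2-2\|\theta\bar D-\eta\lambda B\Delta\|_{\rm HS}^2+\sqrt W\,O(\nu^2+h).$$

The quadratic part is negative definite in $(\bar D,\Delta)$. For a small fixed $c_2>0$, consider

$$N=\sqrt W+\sup_z\|D_z-\bar D\|_{\rm HS}+c_2\sup_z\|\tilde A_z\|_{\rm HS}.$$

This is comparable to $\nu$ and satisfies $\dot N\le-c_3N+O(N^2+h)$ for some $c_3>0$. Hence there is $N_\ast>0$, independent of $h$, such that once $N\le N_\ast$, the defects decay exponentially to $O(h)$ and stay there.

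It remains to enter this region. The initial values of $f_z$ and $A_z$ are $O(h)$. At $h=0$, the solution that starts from $f_z=0$ and $A_z=0$ is

$$f_z=\phi B_0,\qquad B=\beta B_0,\qquad A_z=\psi KB_0,$$

where $(\phi,\beta,\psi)$ starts at $(0,1,0)$ and

$$\dot\phi=\beta(1-c\phi\beta),\qquad\dot\beta=\eta\big(\phi(1-c\phi\beta)-\lambda\beta(\beta^2-1)\big),\qquad\dot\psi=\beta+\gamma\phi\beta^2-\psi\beta^2 .$$

The first two equations form a gradient system, with rates $1$ and $\eta$, for the energy

$$\frac1{2c}(1-c\phi\beta)^2+\frac\lambda4(\beta^2-1)^2 .$$

For $t>0$ this energy is below its initial value $1/(2c)$. So $\beta$ is positive and bounded, and $0<c\phi\beta<2$. When $\beta\ge1$, we have $\phi<2/c$. When $\beta\le1$, the quantity $\beta^2-\eta\phi^2$ is nondecreasing, by the scalar form of (2). Hence $\phi$ is bounded too.

The only critical point with $\beta\ge0$ and energy below $1/(2c)$ is $(1/c,1)$. Therefore $(\phi,\beta,\psi)\to(1/c,1,1/c)$.

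By compactness of $[\eta_1,\bar\eta]$ and Grönwall's inequality, for small $h$ the true trajectory reaches $N\le N_\ast$ within a bounded time. We may therefore take $t_1=O(\log(1/h))$. For any large fixed $T$, there is $c_4>0$ independent of $T$ such that

$$B_T=\beta_TB_0+O_T(h),\qquad|\beta_T-1|+\int_T^{t_1}\|\dot B\|=O\big(e^{-c_4T}+h\log(1/h)\big).$$

Taking $T$ large and then $h$ small completes the proof of the claim.

**Step 3: the slow equation.** For $t\ge t_1$, the claim gives

$$f_z=B/c+O(h),\qquad Z_z=B/c+O(h),\qquad A_z=KB/c+O(h).$$

Inserting these in (13) yields

$$\dot{\bar f}=\bar D+\frac hc(G+\gamma\bar\pi K)B+O(h^2),$$

$$(I-\Pi_B)\dot B=\theta(I-\Pi_B)(-\bar D+hGB)+O(\eta h^2).$$

The unknown term $\bar D$ cancels in the combination $Y=B+\theta\bar f$:

$$(I-\Pi_B)\dot Y=\frac{h\theta}c(I-\Pi_B)\big((1+c)G+\gamma\bar\pi K\big)B+O(\eta h^2).$$

Also, $Y=(1+\theta/c)B+O(h)$ and $\dot Y=O(\eta h)$.

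Let $V$ be the span of $Y$ and $\Pi$ its projector, so that $\Pi=BB^*+O(h)$. The derivative of $\Pi$ is $(I-\Pi)\dot Y(Y^*Y)^{-1}Y^*$ plus its adjoint. Put

$$\sigma=\frac{h\gamma\theta}{c+\theta},$$

and let a prime denote $\sigma^{-1}d/dt$. Then

$$\Pi'=(I-\Pi)(\Lambda_1\Pi_U+\Omega_t)\Pi+\text{adjoint},\tag{15}$$

where $\Lambda_1=(1+c)\Lambda/\gamma\ge\Lambda$ and $\Omega_t=\bar\pi K+O(h)$. For small $h$, we have $\|\Omega_t\|\le k$.

**Step 4: alignment with $U$.** Write $\alpha=\alpha(V)$. While $\alpha>0$, choose $b=b(V)$ continuously in time. By uniform continuity, we can fix $\varepsilon_1$ so that, at time $t_1$,

$$\alpha\ge\varepsilon/2,\qquad|b-b(V_0)|\le\varepsilon/2 .$$

A unit vector $u$ that attains $\alpha$ satisfies $\Pi_U\Pi u=\alpha u$. So (15) gives

$$\alpha'=\langle u,\Pi'u\rangle\ge2\Lambda\alpha(1-\alpha)-k .$$

Take $\zeta\le\varepsilon/2$ and $\Lambda\ge2k/\zeta$. Then $\alpha'\ge\Lambda\zeta/2$ whenever $\alpha\in[\varepsilon/2,1-\zeta]$. Thus $\alpha\ge\varepsilon/2$ for all $t\ge t_1$, and

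$$\alpha\ge1-\zeta\qquad\text{for all }t\ge t_0:=t_1+\frac2{\sigma\Lambda\zeta}.$$

Let $\Pi^\circ=\Pi_U+bb^*$. The largest principal angle between the ranges of $\Pi$ and $\Pi^\circ$ has cosine $\sqrt\alpha$. Hence $\|\Pi-\Pi^\circ\|=\sqrt{1-\alpha}$, and $|(I-\Pi)v|\ge\sqrt\alpha\,|v|$ whenever $\Pi^\circ v=0$.

Differentiating $\Pi b=b$, $\Pi_Ub=0$ and $|b|=1$ gives

$$(I-\Pi)(b'-\Omega_tb)=0,\qquad\Pi^\circ b'=0 .$$

It follows that $|b'|\le k/\sqrt\alpha$, a bound that does not involve $\Lambda$. For large $\Lambda$, we therefore have $|b_{t_0}-b_{t_1}|\le\varepsilon/2$, as required.

For $t\ge t_0$, the same two identities give

$$\big|b'-(I-\Pi^\circ)\Omega_tb\big|=\big|(\Pi-\Pi^\circ)(b'-\Omega_tb)\big|\le3k\sqrt\zeta.\tag{16}$$

Moreover, $\|BB^*-\Pi^\circ\|\le\sqrt\zeta+O(h)$.

**Step 5: the effect of greedy policies.** For $t\ge t_0$,

$$F_zz=Jf_zz+\frac hcKBz+O(h^2).$$

The first term does not depend on the action. Since $\kappa=h^2$, in every state

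$$\pi_zKBz\ge\max_aKBz-O(h).$$

Put $\xi=\langle B^*b,z\rangle$. Because $K\Pi_U=0$,

$$\|KBz-\xi Kb\|_\infty\le(k-1)\sqrt\zeta+O(h).$$

For small $h$, this gives $\xi\,\pi_zKb\ge\max_a(\xi Kb)-2k\sqrt\zeta$.

If $\xi>0$, the function $\pi_zKb$ is therefore within $2k\min\{1,\sqrt\zeta/|\xi|\}$ of $\max_aKb$. If $\xi<0$, it is within the same distance of $\min_aKb$. Each sign has probability one half, and $|B^*b|\ge1/2$. By (12),

$$|\bar\pi Kb-g(b)|\le\frac\varepsilon4+2k\,\mathbb E_z\min\Big\{1,\frac{2\sqrt\zeta}{|z_1|}\Big\}.\tag{17}$$

The expectation tends to zero with $\zeta$, by dominated convergence.

Finally, $(I-\Pi^\circ)g(b)=g(b)$, because $g$ is tangent to $\mathbb S$. Choose $\zeta$ small, depending only on $k$, $d$ and $\varepsilon$. For small $h$, (16) and (17) then give $|b'-g(b)|\le\varepsilon$, and also $\|BB^*-\Pi^\circ\|\le\varepsilon$. ∎

### B.7 Proof of Corollary 7

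Choose a plane in $U^\perp$. Let $\Omega$ equal the identity plus a quarter turn on this plane, and zero on its orthogonal complement. Take

$$g(b)=\Omega b-\langle b,\Omega b\rangle b .$$

**Next-state version.** Let $(r,\vartheta)$ be polar coordinates of the projection of $b$ onto the plane. If $|b'-g(b)|\le\varepsilon$, then

$$r'\ge r(1-r^2)-\varepsilon,\qquad\vartheta'\ge1-\varepsilon/r .$$

For a uniformly random frame, both $\alpha(V_0)$ and the radius $r$ of $b(V_0)$ are almost surely positive. Choose $r_0\le1/2$ so that both exceed $2r_0$ with probability at least $p$. Apply Theorem 6 with $\varepsilon=r_0^2/3$.

On this event, $r>r_0$ at time $t_0$, and $r'>0$ whenever $r$ is close to $r_0$. So $r\ge r_0$ and $\vartheta'\ge1/2$ from then on. Fix a unit vector $v$ in the plane. At arbitrarily late times, $\langle v,b_t\rangle^2$ is zero, and at arbitrarily late times it is at least $r_0^2$. Therefore

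$$\liminf_t\langle v,B_tB_t^*v\rangle\le\tfrac13r_0^2,\qquad\limsup_t\langle v,B_tB_t^*v\rangle\ge\tfrac23r_0^2 .$$

**State-action version.** Use one action, uniform data and

$$P=I+hG,\qquad G=\Lambda(\Pi_U-I)+\Omega .$$

This matrix is stochastic for large $\Lambda$ and small $h$. Follow Appendix B.6 with $J=I$, $K=0$, $A_z=0$ and $k=1+\|\Omega\|$. Since now $C=I$, (13) is replaced by

$$\dot f_z=D_z+h\gamma Gf_z\Sigma,\qquad\dot B=\eta\big(\bar f-B\,\mathbb E_z[((I-\gamma P)f_z)^*f_z]-\lambda B\Delta\big).$$

Equation (14) and the system at $h=0$ are unchanged, so Step 2 applies. Step 3 becomes

$$(I-\Pi_B)\dot Y=\frac{h\theta\gamma}c(I-\Pi_B)GB+O(\eta h^2).$$

This is (15) with $\Lambda_1=\Lambda$ and $\Omega_t=\Omega+O(h)$. Because $(I-\Pi^\circ)\Omega b=g(b)$, Step 4 alone gives the conclusion of Theorem 6 for this $g$. The argument above then applies without change. ∎
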